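# The phase transition in Bayesian sample size determination: exact rates and a second threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a sample size, chosen from the prior predictive mean and $k$ standard deviations of the posterior variance, delivers the intended precision. Assuming two $L^2$ limits, Martin and Elster showed that this probability asymptotically jumps from 0 to 1 at a threshold $k_*$. We show that one limit is superfluous and that the other is equivalent to the sharpness of a positive threshold. We prove the latter limit for broad classes of models and priors. For smooth models we show that the transition is exponentially fast and has a Gaussian profile. Our upper and lower bounds on the exponents match for all but countably many $k$ in several classes of models, including all one-parameter models with confined likelihood maxima. They reveal a second threshold, beyond which bimodal posteriors determine the exponent of the failure probability.

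## 1 Introduction

Before an experiment is run, one has to decide how many observations it needs. Bayesian sample size determination (SSD) bases this decision on what the prior says about the unseen data. Let $\mathbf x_n=(x_1,\dots,x_n)$ be i.i.d. with density $p(x|\theta)$, where $\theta=(\theta_0,\theta')$ has prior $\pi$. The scalar $\theta_0$ is of interest, and $\theta'$ collects any nuisance parameters. The experimenter wants

$$u_n^2:=\operatorname{Var}(\theta_0\mid \mathbf x_n)<\varepsilon^2 .\tag{1}$$

Write $\overline{u_n^2}$ and $\Delta u_n^2$ for the mean and standard deviation of $u_n^2$ under the prior predictive. The classical criterion $\overline{u_n^2}<\varepsilon^2$ [1, 2] ignores the spread of $u_n^2$. Martin and Elster [3] therefore proposed the *variation of the posterior variance criterion* (VPVC). For a given $k>0$ it selects the smallest $n=n_\varepsilon$ with

$$\overline{u_n^2}+k\,\Delta u_n^2<\varepsilon^2 .\tag{2}$$

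In a regular model with Fisher information matrix $I_\theta$, the product $nu_n^2$ approaches $v(\theta)=(I_\theta^{-1})_{00}$. Let $\bar v$ and $\Delta v$ be the prior mean and standard deviation of $v$, let $v_{\rm true}$ be its true value, and put

$$s_k=\bar v+k\,\Delta v,\qquad k_*=\frac{\max(v_{\rm true}-\bar v,0)}{\Delta v}.\tag{3}$$

The main result of [3], Theorem 3.5 there, concerns the true probability that $u_n^2$ stays below the left side of (2). This probability tends to 1 for $k>k_*$ and to 0 for $0<k<k_*$. The theorem assumes that $nu_n^2$ converges in $L^2$ under the true distribution, and also that

$$\lim_{n\to\infty}\mathbb E_\pi\big[(nu_n^2-v(\theta))^2\big]=0,\tag{4}$$

where $\mathbb E_\pi$ averages over parameter and data. When (4) holds was left open. The theorem also gives no speed of convergence and does not treat $k=k_*$.

We improve it in three ways.

* **Hypotheses** (Theorem 3.4). Convergence in probability suffices for $k>k_*$. If $k_*>0$, the statement for $k<k_*$ is equivalent to (4). We prove (4) for mean value parameters of exponential families under the necessary moment condition $\mathbb E_\pi v^2<\infty$, and for compactly supported priors in identifiable smooth models. An example shows that it can fail otherwise.
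* **Speed** (Theorem 3.10). In smooth models both limits are reached exponentially fast. For one-parameter models with confined likelihood maxima, and all but countably many $k>k_*$,
$$\lim_{\varepsilon\to0}\varepsilon^2\log\mathbb P\big(u_{n_\varepsilon}^2\ge\varepsilon^2\big)=-s_k\min\{J(s_k),J_{\rm tie}\}.\tag{5}$$
Here $J(s_k)$ is the entropy cost of a likelihood whose peak is too flat, and $J_{\rm tie}$ is the cost of a likelihood with two equally high peaks. The minimum can produce a second threshold in $k$.
* **Critical window** (Theorem 3.11). Near the threshold the success probability follows a normal distribution function.

Bounding $n\overline{u_n^2}$ by the risk of a moment estimator goes back to Bickel and Yahav [4]. We combine their idea with the median of means device [5]. Expansions of posterior functionals at a fixed parameter are given in [6] and, for SSD, in [7]. The critical window uses such an expansion together with the normal fluctuations of the observed information [8]. Normal approximations for interval length criteria appear in [9]. The closest work on exponents that we know concerns large deviations of estimators [10, 11] and the exponential rarity of multimodal likelihoods [12]. We know of no earlier result like (5) for the posterior variance.

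Section 2 shows what the results say in three models. Section 3 contains the general statements and their proofs, and the appendix checks the hypotheses for the examples.

## 2 The probability of missing the target

In this section the data follow $p(\cdot|\theta_{\rm true})$, and the prior has a positive continuous density. Conjugacy is assumed only where stated. The formulas follow from Section 3 and the appendix.

### 2.1 Single parameter: Poisson counts

For Poisson data with mean $\theta$ we have $v(\theta)=\theta$, and (4) holds whenever $\mathbb E_\pi\theta^2<\infty$. Put

$$J(s)=s\log(s/\theta_{\rm true})-s+\theta_{\rm true}.$$

For $k>k_*$ with $s_k\le e\,\theta_{\rm true}$, the target (1) is missed with probability

$$\exp\{-(s_kJ(s_k)+o(1))\,\varepsilon^{-2}\}.\tag{6}$$

For $0<k<k_*$, the same expression is the probability of meeting it.

The football example of [3] has $\theta_{\rm true}=2.71$ and a gamma prior with mean 2.5 and standard deviation 1. For $k=2$ we get $s_kJ(s_k)\approx2.21$, whereas the Chebyshev argument of [3] gives a bound of order $\varepsilon^2$. For a gamma prior with $k_*>0$, the success probability at $k=k_*+t\varepsilon$ tends to $\Phi(t\,\Delta v)$, where $\Phi$ is the standard normal distribution function.

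### 2.2 Nuisance parameters: normal data with unknown variance

Let $x_i\sim\mathcal N(\mu,\sigma^2)$ and $\theta_0=\mu$, so that $v=\sigma^2$. Suppose that $\mathbb E_\pi\mu^2$ and $\mathbb E_\pi\sigma^4$ are finite. Then (4) holds, and (6) is valid for every $k\ne k_*$ with

$$J(s)=\tfrac12\big(s/\sigma_{\rm true}^2-1-\log(s/\sigma_{\rm true}^2)\big).$$

### 2.3 Curved models: a second threshold

Consider Efron's parabola [13], in which $x_i\in\mathbb R^2$ is normal with mean $(\theta,\theta^2/2)$ and identity covariance. Here $v(\theta)=1/(1+\theta^2)$. Let $\theta_{\rm true}=2$ and $\mathbb E_\pi\theta^2<\infty$. Then (4) and (5) hold with $J_{\rm tie}=2$.

There is a finite $k_{**}>k_*$ such that $J(s_k)<2$ for $k_*<k<k_{**}$, while

$$\lim_{\varepsilon\to0}\frac1{n_\varepsilon}\log\mathbb P(u_{n_\varepsilon}^2\ge\varepsilon^2)=-2\qquad\text{for every }k>k_{**}.\tag{7}$$

The responsible samples have their mean near $(0,2)$. Their posterior has modes near $\pm\sqrt2$, and its variance can be of order 1 although each mode is narrow. Beyond $k_{**}$, a larger $k$ still adds observations, but it no longer improves the exponent per observation.

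## 3 The phase transition for small $\varepsilon$

Let $\theta$ range over an open set $\Theta\subset\mathbb R^d$. Under $\mathbb P$ the data are i.i.d. with law $P$. Usually $P=p(\cdot|\theta_{\rm true})$, but $P$ need not belong to the model. We write $\mathbb E_\theta$ for expectation given $\theta$ and abbreviate

$$X_n=nu_n^2,\qquad s_{n,k}=n\big(\overline{u_n^2}+k\,\Delta u_n^2\big).$$

We set $\Delta u_n^2=\infty$ if $\mathbb E_\pi u_n^4=\infty$. Statements about $n_\varepsilon$ presuppose that (2) has a solution, which is automatic under (4).

### 3.1 Location of the threshold

**Assumption 3.1.** There are a function $v\ge0$ and a number $v_{\rm true}>0$ with the following properties.

1. *Prior spread:* $\mathbb E_\pi v^2<\infty$ and $\Delta v>0$.
2. *Limits in probability:* $X_n\to v(\theta)$ in probability under the joint law of parameter and data, and $X_n\to v_{\rm true}$ in probability under $\mathbb P$.

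The hypotheses of [3] imply this assumption with $v=1/(I_\theta)_{00}$, which equals $(I_\theta^{-1})_{00}$ for orthogonal nuisance parameters. Point 2 is the ordinary Bernstein–von Mises limit of the variance, compare [14, Ch. 10]. For smooth models we derive it after Lemma 3.8.

**Lemma 3.2.** *Under Assumption 3.1,*

$$\liminf_n n\overline{u_n^2}\ge\bar v,\qquad\liminf_n n\Delta u_n^2\ge\Delta v,$$

*and $n_\varepsilon\to\infty$ as $\varepsilon\to0$, uniformly in $k$. The limit (4) holds if and only if these two sequences converge to $\bar v$ and $\Delta v$. In that case $\varepsilon^2n_\varepsilon\to s_k$.*

*Proof.* For the inequalities, apply Fatou's lemma to $X_n$ and to $\frac12(X_n-X_n')^2$, where $X_n'$ comes from an independent copy of parameter and data. The Bayes risk $\overline{u_n^2}$ is non-increasing and $\bar v>0$, so $\overline{u_N^2}>0$ for every $N$. Thus $n_\varepsilon>N$ once $\varepsilon^2\le\overline{u_N^2}$.

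Given convergence in probability, convergence in $L^2$ is equivalent to $\mathbb E_\pi X_n^2\to\mathbb E_\pi v^2$. This proves the equivalence. The last claim, which is [3, Lemma 3.4], follows from

$$s_{n_\varepsilon,k}<\varepsilon^2n_\varepsilon\le s_{n_\varepsilon-1,k}+\varepsilon^2.\tag{8}$$

∎

Although (4) concerns $u_n^4$, it can be deduced from a mean squared error bound.

**Lemma 3.3.** *Let Assumption 3.1 hold. Suppose that some estimators $T_n$ satisfy*

$$n\,\mathbb E_\theta(T_n-\theta_0)^2\le w(\theta)\tag{9}$$

*for all $n\ge n_0$ and $\pi$-almost all $\theta$, where $\mathbb E_\pi w^2<\infty$. Then (4) holds.*

*Proof.* We may assume $w>0$. For $n\ge5n_0$ take five disjoint blocks of $\lfloor n/5\rfloor\ge n/10$ observations. Let $\tilde T_n$ be the median of the five block estimates, and put $Z_n=n(\tilde T_n-\theta_0)^2$.

By Markov's inequality, a block has squared error above $tw(\theta)/n$ with conditional probability at most $10/t$. If the median has such an error, so do at least three blocks. Hence

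$$\Pr\big(Z_n>tw(\theta)\mid\theta\big)\le\min(1,10^4t^{-3}).$$

So $Z_n$ is stochastically dominated by $w(\theta)Y$, where $Y$ is independent of $\theta$ and has the right side as its tail function. Since $w(\theta)Y$ is square integrable, the $Z_n^2$ are uniformly integrable.

The posterior mean minimizes posterior squared error, so $X_n\le\mathbb E_\pi[Z_n|\mathbf x_n]$ and $X_n^2\le\mathbb E_\pi[Z_n^2|\mathbf x_n]$. Conditional expectations preserve uniform integrability, and Vitali's theorem gives (4). ∎

**Theorem 3.4** (When the threshold is sharp). *Let Assumption 3.1 hold.*

1. *For $k>k_*$, both $\mathbb P(u_n^2\ge\overline{u_n^2}+k\Delta u_n^2)$ and $\mathbb P(u_{n_\varepsilon}^2\ge\varepsilon^2)$ tend to 0.*
2. *Let $k_*>0$. Then $\mathbb P(u_n^2<\overline{u_n^2}+k\Delta u_n^2)\to0$ for all $0<k<k_*$ if and only if (4) holds. In that case also $\mathbb P(u_{n_\varepsilon}^2<\varepsilon^2)\to0$ for these $k$.*
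3. *The limit (4) holds under (9), and in particular in the following two cases.*
   * *(a) $\theta_0=\mathbb E_\theta S(x_1)$ for a statistic $S$ with $\operatorname{Var}_\theta S\in L^2(\pi)$.*
   * *(b) The prior is supported in a compact set $K\subset\mathbb R^d$. On a neighborhood of $K$, the map $\theta\mapsto p(\cdot|\theta)\in L^1$ is injective and continuously differentiable, with injective derivative.*

If $S$ is a canonical statistic of a full exponential family, then $\operatorname{Var}_\theta S=(I_\theta^{-1})_{00}$. Case (a) then requires nothing beyond Assumption 3.1.

*Proof.* For $k>k_*$, Lemma 3.2 gives $\liminf_n s_{n,k}\ge s_k>v_{\rm true}$. Part 1 follows from (8) and $X_n\to v_{\rm true}$. Under (4) and for $0<k<k_*$, both $s_{n,k}$ and $\varepsilon^2n_\varepsilon$ tend to $s_k<v_{\rm true}$. This proves sufficiency in part 2.

Conversely, suppose that $\mathbb P(X_n<s_{n,k})\to0$ for all $0<k<k_*$. Then $\limsup_n s_{n,k}\le v_{\rm true}=s_{k_*}$, that is,

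$$\limsup_n\big[(n\overline{u_n^2}-\bar v)+k(n\Delta u_n^2-\Delta v)\big]\le(k_*-k)\Delta v .$$

Both differences have non-negative lower limits. Letting $k\uparrow k_*$ shows that both tend to 0, and Lemma 3.2 gives (4).

In case (a), the sample mean of $S$ satisfies (9).

In case (b), consider the quotients $(p(\cdot|\theta)-p(\cdot|\vartheta))/|\theta-\vartheta|$ for distinct $\theta,\vartheta\in K$. Every sequence of them has a subsequence converging in $L^1$, either to such a quotient or to a derivative along a unit vector. Their closure is therefore compact and does not contain 0. It is covered by finitely many open sets $\{q:\int S_jq>1\}$ with bounded functions $S_j$.

The vector $S=(S_j)$ then satisfies $|\mathbb E_\theta S-\mathbb E_\vartheta S|\ge|\theta-\vartheta|$ on $K$. Hence the real-valued map $\mathbb E_\theta S\mapsto\theta_0$ extends to a 1-Lipschitz function $F$ on the whole space. The estimator $F(\frac1n\sum_iS(x_i))$ satisfies (9) with $w=\sup|S|^2$. ∎

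**Remark 3.5.** Smoothness, identifiability and a bounded $v$ do not imply (4). Let $\pi$ be uniform on $(-1,1)$, and let $x_i$ be normal with identity covariance and mean $c(\theta)=(\theta^2,\theta^3-\theta)$. Assumption 3.1 holds with $v=1/(9\theta^4-2\theta^2+1)$, as the appendix shows.

For $1-1/(2\sqrt n)<t<1$ we have $|c(t)-c(-t)|\le2/\sqrt n$. The minimum of the two joint data densities therefore has integral at least $2\Phi(-1)$. Also $(a-t)^2+(a+t)^2\ge\frac12$ for every estimate $a$. Integrating over these $t$ gives

$$\overline{u_n^2}\ge\frac{\Phi(-1)}{4\sqrt n}.$$

So $s_{n,k}\to\infty$, and the VPVC succeeds asymptotically for every $k>0$, even when $k_*>0$.

### 3.2 Exponential rates

We now view the log-likelihood as a random function. Let $B$ be a separable Banach space of $C^3$ functions on $\Theta$. We require that convergence in $B$ implies locally uniform convergence of the functions and of their first three derivatives. Suppose that $p(x|\theta)=h(x)e^{\ell_x(\theta)}$ with a measurable map $x\mapsto\ell_x\in B$.

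For $f\in B$, let $\Pi_{n,f}$ be the probability measure proportional to $e^{nf}\pi$. Let $V_n(f)$ be $n$ times the variance of $\theta_0$ under it, with $V_n(f)=\infty$ if this is undefined. Then

$$X_n=V_n(L_n),\qquad L_n=\frac1n\sum_{i=1}^n\ell_{x_i}.$$

We distinguish three kinds of functions.

* $f$ is *confined* if there are a compact $K\subset\Theta$ and $\delta>0$ such that $\sup_{\Theta\setminus K}g\le\max_Kg-\delta$ for all $g$ in a neighborhood of $f$. Its set $M(f)$ of maximizers is then non-empty and compact. The confined functions form an open set.
* $f$ is *regular* if it is confined, has a single maximizer $\hat\theta(f)$, and $H(f)=-\nabla^2f(\hat\theta(f))$ is positive definite. We then put $W(f)=(H(f)^{-1})_{00}$, so that
$$1/W(f)=\min\{a^\top H(f)a:\ a\in\mathbb R^d,\ a_0=1\}.\tag{10}$$
* $f$ is *tied* if it is confined and $\{\vartheta_0:\vartheta\in M(f)\}$ is disconnected.

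The *cost* of $f$ is

$$\Lambda^*(f)=\sup_{\lambda\in B^*}\{\lambda(f)-\Lambda(\lambda)\},\qquad\Lambda(\lambda)=\log\int e^{\lambda(\ell_x)}\,\mathrm dP .$$

**Assumption 3.6.**

1. *Exponential moments:* $\int e^{t\|\ell_x\|}\mathrm dP<\infty$ for all $t>0$. If $\dim B<\infty$, a single $t>0$ suffices.
2. *Identifiability:* The function $L=\int\ell_x\,\mathrm dP$ is regular. For every $\vartheta\in\Theta$ the Bochner integral $g_\vartheta=\mathbb E_\vartheta\ell_{x_1}$ exists, has finite cost, and is regular with $\hat\theta(g_\vartheta)=\vartheta$ and $H(g_\vartheta)=I_\vartheta$.
3. *Prior:* $\pi$ has a positive continuous density on $\Theta$, and $\mathbb E_\pi\theta_0^2<\infty$. The function $v(\theta)=(I_\theta^{-1})_{00}$ satisfies point 1 of Assumption 3.1.

By Jensen's inequality, $g_\vartheta$ has finite cost if the Kullback–Leibler divergence $\mathrm{KL}(p(\cdot|\vartheta)\|P)$ is finite.

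We use Cramér's theorem in the following form ([15, Cor. 6.1.6] for finite dimension, [16] in general). Under point 1, the convex function $\Lambda^*$ has compact sublevel sets and vanishes only at $L$. For open $O$ and closed $F$,

$$\liminf_n\tfrac1n\log\mathbb P(L_n\in O)\ge-\inf_O\Lambda^*,\qquad\limsup_n\tfrac1n\log\mathbb P(L_n\in F)\le-\inf_F\Lambda^*.\tag{11}$$

Call a law $Q\ll P$ *bounded* if $\|\ell_x\|$ and $|\log(\mathrm dQ/\mathrm dP)|$ are $Q$-essentially bounded.

**Lemma 3.7.** *Let Assumption 3.6 hold and let $f$ have finite cost.*

1. *For every $\eta>0$ there is a bounded $Q$ with $\|\int\ell_x\mathrm dQ-f\|<\eta$ and $\mathrm{KL}(Q\|P)<\Lambda^*(f)+\eta$.*
2. *Let $f$ be confined and $\vartheta\in M(f)$. For small $t>0$, the function $f^t=(1-t)f+tg_\vartheta$ is regular with maximizer $\vartheta$. Moreover,*
$$H(f^t)=-(1-t)\nabla^2f(\vartheta)+tI_\vartheta,\qquad\limsup_{t\downarrow0}\Lambda^*(f^t)\le\Lambda^*(f).$$

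*Proof.* Let $G(g)$ be the infimum of $\mathrm{KL}(Q\|P)$ over bounded $Q$ with $\int\ell_x\mathrm dQ=g$. This function is convex and non-negative. Its convex conjugate is at most $\Lambda$ by Jensen's inequality. Equality follows on taking $\mathrm dQ\propto e^{\lambda(\ell_x)}\mathbf 1\{\|\ell_x\|\le R\}\,\mathrm dP$ and letting $R\to\infty$. By the Fenchel–Moreau theorem, $\Lambda^*$ is the lower semicontinuous envelope of $G$. This proves part 1.

In part 2, $f^t$ is confined for small $t$ by openness. Both summands are maximal at $\vartheta$, the second one uniquely and with a negative definite Hessian. The bound on the cost follows from convexity. ∎

The next lemma is Laplace's method along a convergent sequence of functions. Its last part also covers flat and multiple maxima, by the integration by parts familiar from the van Trees inequality [17].

**Lemma 3.8.** *Let Assumption 3.6 hold, let $f$ be confined, and let $f_n\to f$ in $B$.*

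1. *For every open $U\supset M(f)$, the integral $\int_{\Theta\setminus U}(1+\theta_0^2)\,\mathrm d\Pi_{n,f_n}$ is exponentially small in $n$.*
2. *The regular functions form an open set, on which $\hat\theta$ and $W$ are continuous. If $f$ is regular, then $V_n(f_n)\to W(f)$.*
3. *If $f$ is regular and $\pi$ is $C^1$ near $\hat\theta(f)$, then $V_n(f_n)=W(f_n)+o(n^{-1/2})$.*
4. *Let $s>0$. Suppose that for every $\vartheta\in M(f)$ there is a vector $a$ with $a_0=1$ and $-\nabla^2f(\vartheta)[a,a]<1/s$. Then $\liminf_nV_n(f_n)\ge s$.*

*Proof.* *Part 1.* Confinement and locally uniform convergence give an $\eta>0$ with $f_n\le\max f-2\eta$ outside $U$ for large $n$. On a small ball $D$ around a maximizer, eventually $f_n\ge\max f-\eta$. The integral is then at most $e^{-n\eta}\,\mathbb E_\pi[1+\theta_0^2]/\pi(D)$.

*Part 2.* Choose a closed ball $D\subset\Theta$ around $\hat\theta=\hat\theta(f)$ and $c>0$ such that $-\nabla^2f_n\succeq c\,\mathrm{Id}$ on $D$ for large $n$. By the bounds in part 1, the maximizers of $f_n$ converge to $\hat\theta$. Hence $f_n$ is eventually regular, $\hat\theta_n=\hat\theta(f_n)\to\hat\theta$, and $H(f_n)\to H(f)$.

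For $\theta=\hat\theta_n+z/\sqrt n\in D$ put

$$\rho_n(z)=e^{n(f_n(\theta)-f_n(\hat\theta_n))}\,\pi(\theta)/\pi(\hat\theta_n).$$

Then $\rho_n(z)\to e^{-z^\top H(f)z/2}$ and $\rho_n(z)\le Ce^{-c|z|^2/2}$. Dominated convergence applies to the integrals of $1$, $z_0$ and $z_0^2$. The region outside $D$ is negligible by part 1.

*Part 3.* Shrink $D$ so that $\pi$ is $C^1$ on it. Taylor's formula gives

$$\sqrt n\big(\rho_n(z)-e^{-z^\top H(f_n)z/2}\big)\to e^{-z^\top H(f)z/2}\Big(\tfrac16\nabla^3f(\hat\theta)[z,z,z]+z\cdot\nabla\log\pi(\hat\theta)\Big).$$

By $|e^a-e^b|\le|a-b|e^{\max(a,b)}$, the left side is dominated by $C(1+|z|^3)e^{-c|z|^2/2}$. The limit is odd in $z$. The integrals of $1$ and $z_0^2$ therefore agree with their Gaussian counterparts up to $o(n^{-1/2})$, and that of $z_0$ is $O(n^{-1/2})$. The contributions from outside $D$ are exponentially small, and the claim follows.

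*Part 4.* At each point of $M(f)$, the map $a\mapsto-\nabla^2f[a,a]$ is convex. A partition of unity thus yields a smooth, compactly supported vector field $a$ on $\Theta$ with $a_0=1$ and $-\nabla^2f[a,a]<1/s$ on $M(f)$.

Since $\operatorname{Var}\theta_0=\min_cE(\theta_0-c)^2$, changing $\log\pi$ by at most $\eta$ changes $V_n$ by a factor of at most $e^{2\eta}$. Continuous functions on $\Theta$ are uniform limits of smooth ones, so we may assume that $\pi$ is smooth.

Let $E$ denote expectation under $\Pi_{n,f_n}$. Put $\varphi=nf_n+\log\pi$ and $S=a\cdot\nabla\varphi+\operatorname{div}a$. Integration by parts gives $E[GS]=-E[a\cdot\nabla G]$ for every $C^1$ function $G$. We take $G=\theta_0-E\theta_0$ and $G=S$. With $b=(a\cdot\nabla)a$, this yields

$$E[(\theta_0-E\theta_0)S]=-Ea_0,\qquad ES^2=-E\big[\nabla^2\varphi[a,a]+b\cdot\nabla\varphi+a\cdot\nabla\operatorname{div}a\big].$$

As $E[b\cdot\nabla\varphi]=-E\operatorname{div}b$, we get $ES^2=-nE\,\nabla^2f_n[a,a]+O(1)$. Part 1 now shows that $Ea_0\to1$ and $\limsup_nES^2/n\le1/s$. The Cauchy–Schwarz inequality $(Ea_0)^2\le V_n(f_n)\,ES^2/n$ finishes the proof. ∎

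The lemma also applies to subsequences, since missing terms can be replaced by $f$. Arguing by contradiction, one obtains locally uniform versions. For example, if $f$ is regular and $W(f)>s$, then $V_n>s$ on a fixed neighborhood of $f$ for all large $n$.

By the strong law of large numbers in $B$, $L_n\to g_\theta$ almost surely given $\theta$, and $L_n\to L$ almost surely under $\mathbb P$. Part 2 therefore shows that Assumption 3.6 implies Assumption 3.1, with $v_{\rm true}=W(L)$.

Ties need a separate argument. Every neighborhood of a tied function contains regular functions, at which the posterior variance is of order $1/n$. We reach the thin set of balanced posteriors by exchanging observations one at a time.

**Lemma 3.9** (Ties cause failure). *Let Assumption 3.6 hold, and let $f$ be tied with finite cost. For every $\eta>0$ there is a $c>0$ with*

$$\liminf_n\tfrac1n\log\mathbb P(u_n^2\ge c)\ge-\Lambda^*(f)-\eta .$$

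*Proof.* Since $M(f)$ is compact and its projection is disconnected, there are numbers $b_-<b_+$ and open sets

$$U^-\subset\{\theta_0<b_-\},\qquad U^+\subset\{\theta_0>b_+\},$$

relatively compact in $\Theta$, which both meet $M(f)$ and together cover it. By Lemma 3.8(1) there is an open ball $N$ around $f$ such that $\Pi_{n,g}(U^-\cup U^+)\ge\frac12$ for all $g\in N$ and all large $n$.

Apply Lemma 3.7(2) at a maximizer in each of $U^\pm$, and then apply Lemma 3.7(1) to the resulting functions. By Lemma 3.8(2) we obtain bounded laws $Q^\pm$ such that:

* $\mathrm{KL}(Q^\pm\|P)<\Lambda^*(f)+\eta$;
* $f^\pm=\int\ell_x\mathrm dQ^\pm$ lies in $N$ and is regular, with $\hat\theta(f^\pm)\in U^\pm$.

Take independent $y_i^\pm\sim Q^\pm$. For $0\le j\le n$, let $G_j$ be the value of $L_n$ at the sample $(y_1^+,\dots,y_j^+,y_{j+1}^-,\dots,y_n^-)$. The strong law gives, almost surely,

$$\max_{0\le j\le n}\big\|G_j-\tfrac jnf^+-(1-\tfrac jn)f^-\big\|\to0 .$$

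The segment from $f^-$ to $f^+$ is a compact subset of $N$, so eventually all $G_j$ lie in $N$. Consider the log-odds

$$\omega_j=\log\frac{\Pi_{n,G_j}(U^+)}{\Pi_{n,G_j}(U^-)}.$$

By Lemma 3.8(1), eventually $\omega_0<0<\omega_n$. The functions $\ell_{y_i^\pm}$ are uniformly bounded on $U^-\cup U^+$, so $|\omega_{j+1}-\omega_j|\le C$ for a deterministic constant $C$. Hence $|\omega_j|\le C$ for some $j$. For this $j$, both $U^-$ and $U^+$ have posterior mass at least $q=1/(2+2e^C)$. The posterior variance of $\theta_0$ is then at least $c=q^2(b_+-b_-)^2$.

By a union bound, for each large $n$ there is a deterministic $j$ such that $\mathbb Q=(Q^+)^{\otimes j}\otimes(Q^-)^{\otimes(n-j)}$ satisfies

$$\mathbb Q(u_n^2\ge c)\ge\frac1{2(n+1)}.$$

Under $\mathbb Q$, the variable $\log(\mathrm d\mathbb Q/\mathrm dP^{\otimes n})$ is a sum of $n$ independent, uniformly bounded terms with means $\mathrm{KL}(Q^\pm\|P)$. By Hoeffding's inequality it exceeds $n(\Lambda^*(f)+\eta)$ with probability at most $e^{-c'n}$, for some $c'>0$. Therefore

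$$\mathbb P(u_n^2\ge c)\ge e^{-n(\Lambda^*(f)+\eta)}\Big(\frac1{2(n+1)}-e^{-c'n}\Big).$$

∎

We can now define the exponents, with $\inf\emptyset=\infty$:

$$J(s)=\begin{cases}\inf\{\Lambda^*(f):f\text{ regular},\ W(f)\ge s\},&s>v_{\rm true},\\ \inf\{\Lambda^*(f):f\text{ regular},\ W(f)\le s\},&0<s<v_{\rm true},\end{cases}$$

$$J_{\rm tie}=\inf\{\Lambda^*(f):f\text{ tied}\},\qquad J_{\rm sing}=\inf\{\Lambda^*(f):f\text{ not regular}\}\le J_{\rm tie}.$$

None of them depends on the prior. The function $J$ is monotone on each side of $v_{\rm true}$. Its one-sided limits $J(s\pm)$ therefore exist and equal $J(s)$ for all but countably many $s$.

**Theorem 3.10** (Exponents of the transition). *Let Assumption 3.6 and (4) hold. Put*

$$r_\varepsilon=\begin{cases}-n_\varepsilon^{-1}\log\mathbb P(u_{n_\varepsilon}^2\ge\varepsilon^2),&k>k_*,\\-n_\varepsilon^{-1}\log\mathbb P(u_{n_\varepsilon}^2<\varepsilon^2),&0<k<k_*,\end{cases}$$

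*and let $\underline r$ and $\overline r$ be its lower and upper limits as $\varepsilon\to0$.*

1. *For $k>k_*$,*
$$0<\min\{J(s_k-),J_{\rm sing}\}\le\underline r\le\overline r\le\min\{J(s_k+),J_{\rm tie}\}.$$
2. *For $0<k<k_*$,*
$$0<\min\{J(s_k+),J_{\rm sing}\}\le\underline r\le\overline r\le J(s_k-).$$
3. *Suppose that every function of finite cost is confined. Then $J_{\rm sing}$ can be replaced by $\infty$ in part 2, and, if $d=1$, by $J_{\rm tie}$ in part 1. Hence, for all but countably many $k$,*
$$\lim_{\varepsilon\to0}r_\varepsilon=\begin{cases}J(s_k),&0<k<k_*,\ d\text{ arbitrary},\\ \min\{J(s_k),J_{\rm tie}\},&k>k_*,\ d=1.\end{cases}$$

*The same statements hold as $n\to\infty$ if $n_\varepsilon$ and $\varepsilon^2$ are replaced by $n$ and $\overline{u_n^2}+k\Delta u_n^2$.*

At continuity points of $J$, part 1 is also exact in every dimension whenever $J(s_k)\le J_{\rm sing}$ or $J_{\rm sing}=J_{\rm tie}$. Formula (5) follows from part 3 and $\varepsilon^2n_\varepsilon\to s_k$.

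*Proof.* By Lemma 3.2, both $\varepsilon^2n_\varepsilon$ and $s_{n,k}$ tend to $s_k$. It thus suffices to bound the tails of $X_n$ at a fixed level $s$ and then let $s$ approach $s_k$ from either side.

We use the following consequence of (11). For measurable sets $A_n\subset B$, let $A_\infty$ consist of all limits of sequences $f_j\in A_{n_j}$ with $n_j\to\infty$. Then

$$\limsup_n\tfrac1n\log\mathbb P(L_n\in A_n)\le-\inf_{A_\infty}\Lambda^*.\tag{12}$$

Indeed, (11) applies to the closure $F_N$ of $\bigcup_{n\ge N}A_n$. These sets decrease to $A_\infty$, and compactness of the sublevel sets gives $\inf_{F_N}\Lambda^*\uparrow\inf_{A_\infty}\Lambda^*$.

*Part 1.* Let $s>v_{\rm true}$ and $A_n=\{V_n\ge s\}$. By Lemma 3.8(2), $A_\infty$ is contained in

$$F=B\setminus\{f\text{ regular}:W(f)<s\}.$$

This set is closed and does not contain $L$. Hence $\inf_F\Lambda^*=\min\{J(s),J_{\rm sing}\}$ is positive, and (12) gives the bound on $\underline r$.

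If $f$ is regular with $W(f)>s$, a fixed neighborhood of $f$ lies in $A_n$ for large $n$. So $\liminf_n\frac1n\log\mathbb P(X_n\ge s)\ge-\Lambda^*(f)$ by (11). Lemma 3.9 gives the same inequality for every tied $f$. The exponent at level $s$ is therefore at most $\min\{J(s+),J_{\rm tie}\}$, which gives the bound on $\overline r$.

*Part 2.* Let $0<s<v_{\rm true}$ and $A_n=\{V_n\le s\}$. Now $A_\infty$ lies in the closed set $B\setminus\{f\text{ regular}:W(f)>s\}$. This set does not contain $L$, and its minimal cost is $\min\{J(s),J_{\rm sing}\}$. Each regular $f$ with $W(f)<s$ has a neighborhood that eventually lies in $A_n$. The bounds follow from (12) and (11) as before.

*Part 3, below the threshold.* Keep $A_n=\{V_n\le s\}$ and fix $s<s'<s''<v_{\rm true}$. Let $f\in A_\infty$ have finite cost, so that it is confined. The conclusion of Lemma 3.8(4) at level $s'$ fails for some sequence converging to $f$. Hence some $\vartheta\in M(f)$ satisfies

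$$-\nabla^2f(\vartheta)[a,a]\ge1/s'\qquad\text{for all }a\text{ with }a_0=1 .$$

By (10), the regular functions $f^t$ of Lemma 3.7(2) have $W(f^t)\le s'/(1-t)\le s''$ for small $t$. Thus $\Lambda^*(f)\ge J(s'')$. This shows $\inf_{A_\infty}\Lambda^*\ge J(s+)$, and (12) applies.

*Part 3, above the threshold.* Let $d=1$ and $s>v_{\rm true}$. Let $f$ have finite cost and not be regular. It is confined, so there are two possibilities.

* Some $\vartheta\in M(f)$ has $f''(\vartheta)=0$. Then $W(f^t)=1/(tI_\vartheta)\to\infty$, and so $\Lambda^*(f)\ge J(s)$.
* All maximizers are non-degenerate. Then they are isolated, and there are at least two. So $f$ is tied and $\Lambda^*(f)\ge J_{\rm tie}$.

It follows that $\min\{J(s),J_{\rm sing}\}=\min\{J(s),J_{\rm tie}\}$. ∎

### 3.3 The critical window

It remains to describe the transition itself. Put $\theta^*=\hat\theta(L)$ and $H=H(L)$, and let $b$ be the column of $H^{-1}$ that belongs to $\theta_0$. Define

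$$\xi(x)=\nabla^2\ell_x(\theta^*)[b,b]+\nabla^3L(\theta^*)\big[b,b,H^{-1}\nabla\ell_x(\theta^*)\big],\qquad\tau^2=\operatorname{Var}_P\xi .$$

**Theorem 3.11** (Gaussian profile). *Let Assumption 3.6 and (4) hold, let $\pi$ be $C^1$ near $\theta^*$, and let $\tau>0$. Put $k_n=(v_{\rm true}-n\overline{u_n^2})/(n\Delta u_n^2)$. Then $\max(k_n,0)\to k_*$ and*

$$\sup_{k>0}\Big|\mathbb P\big(u_n^2<\overline{u_n^2}+k\Delta u_n^2\big)-\Phi\Big(\frac{\sqrt n\,\Delta v\,(k-k_n)}{\tau}\Big)\Big|\to0 .$$

*Suppose in addition that $k_*>0$, and that $n\overline{u_n^2}-\bar v$ and $n\Delta u_n^2-\Delta v$ are $o(n^{-1/2})$. Then, for $k=k_*+t\varepsilon$ with $t\in\mathbb R$ fixed,*

$$\mathbb P(u_{n_\varepsilon}^2<\varepsilon^2)\to\Phi\big(t\sqrt{v_{\rm true}}\,\Delta v/\tau\big).$$

*Proof.* Write $\hat\theta_n=\hat\theta(L_n)$, which almost surely exists for large $n$. We have $L_n\to L$ in $B$ and $\nabla L(\theta^*)=0$. Taylor's formula and the central limit theorem give, up to terms $o_{\mathbb P}(n^{-1/2})$,

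$$\begin{aligned}\hat\theta_n-\theta^*&=H^{-1}\nabla L_n(\theta^*),\\H(L_n)-H&=-\nabla^2(L_n-L)(\theta^*)-\nabla^3L(\theta^*)[\hat\theta_n-\theta^*],\\W(L_n)-v_{\rm true}&=-b^\top(H(L_n)-H)\,b=\frac1n\sum_i\xi(x_i)-\int\xi\,\mathrm dP .\end{aligned}$$

By Lemma 3.8(3), $\sqrt n(X_n-v_{\rm true})$ converges in law to $\mathcal N(0,\tau^2)$. The limit is continuous, so the distribution functions converge uniformly. The first claim follows from $s_{n,k}-v_{\rm true}=n\Delta u_n^2\,(k-k_n)$ and Lemma 3.2.

Under the additional hypothesis, $s_{n,k}=v_{\rm true}+t\varepsilon\Delta v+o(n^{-1/2})$. Inequality (8) gives first $\varepsilon^2n_\varepsilon\to v_{\rm true}$, and then $\varepsilon^2n_\varepsilon=v_{\rm true}+t\varepsilon\Delta v+o(\varepsilon)$. Hence $\sqrt{n_\varepsilon}(\varepsilon^2n_\varepsilon-v_{\rm true})\to t\sqrt{v_{\rm true}}\,\Delta v$. ∎

For the two conjugate models of [3], the closed formulas given there show that both errors are $O(1/n)$. In these models $\tau^2=\theta_{\rm true}$ and $\tau^2=2\sigma_{\rm true}^4$, respectively. At a positive threshold their success probability therefore tends to $1/2$.

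## 4 Conclusions

The VPVC is conservative above $k_*$ as soon as the rescaled posterior variance converges in probability to a limit with finite, positive prior variance. A positive threshold is sharp exactly when (4) holds, and one estimator with a square integrable risk bound is enough to ensure this.

In smooth models the transition is exponentially fast on both sides. Failure can come from a flat likelihood peak or from two competing peaks. The cost of the second mechanism does not grow with $k$, which explains the second threshold.

Theorem 3.10 determines exponents but not prefactors. Its bounds may differ at jumps of $J$. Outside the cases covered by part 3, they may also differ when $J(s_k)>J_{\rm sing}$. We have not determined the exponent in those remaining cases.

## A Verification of the examples

Throughout, $P=p(\cdot|\theta_{\rm true})$. We check points 1 and 2 of Assumption 3.6 and compute the exponents.

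**Full exponential families.** Consider a minimal family with canonical statistic $S$, cumulant function $\psi$ and open natural parameter space. Let $\eta$ be a smooth diffeomorphism from $\Theta$ onto that space. Let $B$ be spanned by $\psi\circ\eta$ and the components of $\eta$, and put $f_y=y\cdot\eta-\psi\circ\eta$. Then $\ell_x=f_{S(x)}$ has an exponential moment, and only the functions $f_y$ can have finite cost.

The means $\mathbb E_\vartheta S$ fill the interior of the convex support of $S$ [18]. For $y=\mathbb E_\vartheta S$ we have $f_y=g_\vartheta$, with cost $\mathrm{KL}(p(\cdot|\vartheta)\|P)$. Functions near $f_y$ are concave in $\eta$. On a small sphere around $\eta(\vartheta)$ they lie a fixed amount below their value at the center, and by concavity the same is true outside it. So $f_y$ is regular, with $W(f_y)=v(\vartheta)$. For all other $y$, the function $f_y$ has no critical point. Consequently

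$$J(s)=\inf\{\mathrm{KL}(p(\cdot|\vartheta)\|P):v(\vartheta)\ge s\}\qquad\text{for }s>v_{\rm true},$$

and the constraint becomes $v(\vartheta)\le s$ for $s<v_{\rm true}$. This gives the functions $J$ in Sections 2.1 and 2.2. In both, (4) holds by case (a) of Theorem 3.4.

If $y$ is not in the interior of the convex support, choose $\lambda\ne0$ with $\lambda\cdot(S-y)\le0$ almost surely. Letting $\lambda$ grow along its ray gives

$$\Lambda^*(f_y)\ge-\log P(\lambda\cdot(S-y)=0).$$

For normal data, $S=(x,x^2)$ gives no mass to any line, so $J_{\rm sing}=\infty$. For Poisson data, $J_{\rm sing}=\Lambda^*(f_0)=\theta_{\rm true}$, and $J(s)\le\theta_{\rm true}$ exactly when $s\le e\,\theta_{\rm true}$.

**The parabola.** Let $B$ be spanned by $\theta,\theta^2,\theta^4$. Then $\ell_x=f_x$, where

$$f_y(\theta)=y_1\theta+\tfrac12(y_2-1)\theta^2-\tfrac18\theta^4,\qquad\Lambda^*(f_y)=\tfrac12|y-(2,2)|^2 .$$

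These are all the functions of finite cost, and the quartic term makes them confined. The first coordinate of an observation is unbiased for $\theta$ with variance 1, which gives (4).

If $y_1\ne0$, every maximizer $\hat\theta$ has the sign of $y_1$. On that half-line the critical point equation has exactly one solution, and

$$y_2-1=\hat\theta^2/2-y_1/\hat\theta,\qquad H(f_y)=\hat\theta^2+y_1/\hat\theta>0 .$$

If $y_1=0$, then $f_y$ is regular with $H=1-y_2$ for $y_2<1$, has a degenerate maximum for $y_2=1$, and is tied for $y_2>1$. Hence every $g_\vartheta=f_{(\vartheta,\vartheta^2/2)}$ is regular, and $J_{\rm sing}=J_{\rm tie}=2$, attained at $y=(0,2)$.

The point $y=(0.171,1.215)$ has $\hat\theta=0.9$, $W=1$ and cost below 2, so $J(1)<2$. On the other hand, every regular $f_y$ satisfies $|y_2-1|\le H$ and $|y_1|\le H^{3/2}$. Thus $W\ge5$ forces $|y-(0,1)|<0.22$, and so $|y-(2,2)|>\sqrt5-0.22>2$. This gives $J(5)>2$.

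It follows that $s_{**}=\sup\{s>v_{\rm true}:J(s)<2\}$ lies in $[1,5]$. As $\bar v<1$ and $v_{\rm true}=1/5$, the number $k_{**}=(s_{**}-\bar v)/\Delta v$ is finite and exceeds $k_*$. For $k>k_{**}$ we have $J(s_k-)\ge2$, and Theorem 3.10(1) gives (7).

**The loop of Remark 3.5.** Let $B$ be the polynomials of degree at most 6. Convergence in $B$ is uniform on $[-1,1]$. Up to a constant, $g_\vartheta=-|c(\cdot)-c(\vartheta)|^2/2$, and its cost is finite. It is regular because $c$ is injective on $(-1,1)$, $c'$ never vanishes, and $c(\vartheta)\ne c(\pm1)$.

**A model outside the exponential families.** Consider the Cauchy scale model $p(x|\theta)\propto\theta/(\theta^2+x^2)$, for which $v=2\theta^2$. With $\phi=\log\theta$ and $x\ne0$, take

$$\ell_x=\log\cosh(\log|x|)-\log\cosh(\phi-\log|x|).$$

Let $B$ be the closed span of these functions, normed by the sum of the suprema of the moduli of the first three $\phi$-derivatives. The map $x\mapsto\ell_x$ is bounded and continuous, so $B$ is separable and all exponential moments exist. Likelihood ratios are bounded, so every $g_\vartheta$ has finite cost.

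Families of laws with bounded divergence from $P$ are tight on $\mathbb R\setminus\{0\}$. By the duality argument of Lemma 3.7(1), every $f$ of finite cost therefore satisfies

$$\frac{\mathrm df}{\mathrm d\phi}=-\int\tanh(\phi-\log|x|)\,\mathrm dQ$$

for a probability measure $Q$. Its second derivative is negative, and its first derivative tends to $\mp1$ as $\phi\to\pm\infty$. So $f$ is regular and $J_{\rm sing}=\infty$.

The law of $\log|x/\theta|$ is symmetric, does not depend on $\theta$, and has a finite moment generating function on $(-1,1)$. The geometric mean of the $|x_i|$ thus satisfies (9) for $n\ge3$, with $w$ proportional to $\theta^2$. For every positive continuous prior density with $\mathbb E_\pi\theta^4<\infty$, Theorem 3.10 gives $r_\varepsilon\to J(s_k)$ for all but countably many $k$.
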